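# The implicit prior of the minibatch scheme and second-order accuracy of approximate confidence distribution computing

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate confidence distribution computing replaces the prior in approximate Bayesian computing by a kernel density estimate built from minibatch estimates, and applies no importance weights. It is known that this does no harm to first order. We ask which prior the procedure is implicitly using. We show that if each minibatch estimate maximizes the likelihood of the summary statistic, the implicit prior is Jeffreys' prior for that statistic, although no information matrix is ever computed. Other estimates tilt this prior through their bias. We then expand the frequentist coverage far enough to identify the cost of using the data twice. For a scalar parameter and a summary that is a sample average, sufficient or not, one-sided limits from maximum likelihood batches are second-order accurate exactly when the batch size is $n^\nu$ with $\nu<1/2$. The best exponent is $\nu=1/4$, with coverage error $O(n^{-3/4})$. Importance weighting to any prior other than Jeffreys' restores an error of order $n^{-1/2}$. For a vector parameter, one run can be made second-order accurate for every coordinate, including in models where no prior achieves this.

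*Keywords:* Approximate Bayesian computing; Confidence distribution; Edgeworth expansion; Jeffreys' prior; Probability matching.

## 1. Introduction

### 1.1 Background to approximate confidence distribution computing

Let $x_1,\dots,x_n$ be independent observations from a model that can be simulated at each $\theta\in\mathcal P\subset\mathbb R^p$. The data are reduced to a summary $S_n\in\mathbb R^d$, $d\ge p$, with observed value $s_{\rm obs}$. Its density $f_n(s\mid\theta)$ is called the *s-likelihood*. Thornton, Li & Xie (2017) proposed running an accept-reject sampler from a data-dependent density $r_n$, and gave a minibatch scheme for constructing $r_n$. We study the version with disjoint batches.

**Algorithm 1** (Minibatch approximate confidence distribution computing)

1. Split the data into $k$ batches of size $m$, where $n=mk$. From the summary $S_m$ of batch $i$, compute an estimate $T_i=\hat\theta_m(S_m)$.
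2. Draw values of $\theta$ from $r_n(\theta)=k^{-1}\sum_{i=1}^kL_{h/\sqrt m}(\theta-T_i)$, discarding any outside $\mathcal P$.
3. For each draw, simulate $s\sim f_n(\cdot\mid\theta)$ and keep the draw with probability proportional to $K\{(s-s_{\rm obs})/\varepsilon\}$.

Here $K$ and $L$ are kernels and $L_h(u)=h^{-p}L(u/h)$. The retained draws have distribution $Q_\varepsilon$, with density
$$
q_\varepsilon(\theta)\propto r_n(\theta)\int f_n(s_{\rm obs}+\varepsilon v\mid\theta)K(v)\,dv ,\qquad \theta\in\mathcal P. \tag{1}
$$
We allow $\varepsilon=0$ in (1). Replacing $r_n$ by a prior $\pi$ gives the approximate Bayesian posterior $\Pi_\varepsilon$, which is the target when the draws are weighted by $\pi/r_n$.

### 1.2 The implicit prior

Thornton et al. show that $Q_\varepsilon$ and $\Pi_\varepsilon$ have the same normal limit, so the weights can be dropped. That limit is shared by all smooth priors, whose effects differ only at order $n^{-1/2}$. At this order, which prior has one adopted by dropping the weights?

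One might expect no useful answer, since $r_n$ is random and collapses to a point. However, the s-likelihood sees $r_n$ only through a window much narrower than $r_n$ itself. What matters is the slope of $\log r_n$ in this window, and the slope turns out to be that of a familiar prior. As a result, dropping the weights can improve the order of accuracy.

The improvement depends on the tuning. Thornton et al. suggest batches of size $n^{1/2}$, each summarized by the mean of its normalized s-likelihood. Our results favour batches of size $n^{1/4}$, each summarized by the mode.

### 1.3 Related work

The large-sample coverage results of Thornton et al. (2017, 2023) for data-dependent $r_n$ are of first order, as are those of Li & Fearnhead (2018a,b) and Frazier et al. (2018) for fixed priors. We know of no earlier higher-order analysis of the minibatch scheme.

For full likelihoods, Welch & Peers (1963) showed that Jeffreys' prior gives second-order accurate limits for a scalar parameter, and Peers (1965) treated vector parameters. The fixed-prior part of our Theorem 2 is their formula for an s-likelihood, with a tolerance term added. Data-dependent matching priors have been designed by Wasserman (2000), Sweeting (2005) and Mukerjee (2008). Those are constructed analytically for the purpose, whereas $r_n$ was introduced to save simulations.

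The density of a maximum likelihood estimator, evaluated at the true value, is known to be asymptotically proportional to Jeffreys' prior. This is visible in the formula of Barndorff-Nielsen (1983), and it underlies the canonical prior of Barron, Rissanen & Yu (1998) and the bootstrap reweighting of Efron (2012). It is also the source of the effect found here. Second-order accuracy is available from other simulation methods, such as the implicit bootstrap of Orso et al. (2024), which solves a matching problem for each draw.

### 1.4 Notation

The set $\mathcal P$ is a compact rectangle with the true value $\theta_0$ in its interior. Smooth means infinitely differentiable. The kernel $K$ is a bounded, symmetric, compactly supported density with covariance matrix $\Omega$. The kernel $L$ is a symmetric $C^3$ density supported in the unit ball. Priors are bounded on $\mathcal P$, and positive and $C^2$ near $\theta_0$.

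We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\phi_A$ for the $N(0,A)$ density. The symbol $\tilde O(b_n)$ means $O\{b_n(\log n)^C\}$ for some $C$. Functions of $\theta$ written without an argument are evaluated at the true value.

## 2. Identifying the implicit prior of Algorithm 1

A simple case shows what to expect. Suppose the observations are exponential with mean $\theta_0$, and $T_i$ is the batch mean. Then $r_n$ estimates a gamma density, proportional to
$$
\theta^{-1}\times(\theta e^{-\theta/\theta_0})^m .
$$
The second factor is stationary at $\theta_0$, and changes by a relative amount $O(m/n)$ over a window of width $n^{-1/2}$. The first factor is Jeffreys' prior, and changes by an amount of order $n^{-1/2}$. When $m=o(n^{1/2})$, the first factor therefore controls the inference, while the second concentrates the simulations.

For the general case we use four conditions.

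**Condition 1.** The functions $\eta(\theta)\in\mathbb R^d$ and $A(\theta)\in\mathbb R^{d\times d}$ are smooth on $\mathcal P$. The map $\eta$ is one-to-one, $D=\partial\eta/\partial\theta^T$ has rank $p$, and $A$ is positive definite.

**Condition 2.** For large $n$, $f_n(s\mid\theta)$ is continuous in $(s,\theta)$. There are polynomials $P_j(w;\theta)$ with coefficients smooth in $\theta$, with $P_0=1$ and $P_j(-w;\theta)=(-1)^jP_j(w;\theta)$, such that the density $F_n$ of $W_n=n^{1/2}\{S_n-\eta(\theta)\}$ satisfies, for every $M$,
$$
\sup_{\theta\in\mathcal P,\,w}(1+|w|)^M\Big|F_n(w;\theta)-\phi_{A(\theta)}(w)\sum_{j=0}^Mn^{-j/2}P_j(w;\theta)\Big|=O(n^{-(M+1)/2}).
$$

Call the summary *additive* if $S_n=n^{-1}\sum_i\psi(x_i)$. Condition 2 is then the classical Edgeworth expansion for densities (Bhattacharya & Rao, 1976, Theorem 19.2), taken uniformly in $\theta$. It holds if all moments of $\psi(x)$ exist and are smooth in $\theta$, and its characteristic function is continuous in $\theta$ and bounded by $C|u|^{-c}$ for fixed $C,c>0$. Sufficiency is not assumed anywhere.

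**Condition 3.** We have $m\asymp n^\nu$ with $0<\nu<1$, $h\asymp k^{-\gamma}$ with $0<\gamma\le1/(2p+3)$, and $n\varepsilon^2=O(n^{-c})$ for some $c>0$.

For $p=1$ this includes the usual bandwidth $h\asymp k^{-1/5}$. Define
$$
I=D^TA^{-1}D,\qquad B=I^{-1}D^TA^{-1},\qquad J=(\det I)^{1/2}.
$$
Thus $I$ is the limiting information per observation in the summary, and $J$ is the corresponding Jeffreys prior.

**Condition 4.** There are $\mathbb R^p$-valued polynomials $R_j(w;\theta)$ with coefficients smooth in $\theta$ and $R_j(-w;\theta)=(-1)^{j+1}R_j(w;\theta)$ such that, for all $C$ and $M$,
$$
m^{1/2}\big[\hat\theta_m\{\eta(\theta)+m^{-1/2}w\}-\theta\big]=Bw+\sum_{j=1}^Mm^{-j/2}R_j(w;\theta)+\tilde O(m^{-(M+1)/2}),
$$
uniformly for $|w|\le C(\log m)^{1/2}$ and $\theta$ in compact subsets of the interior of $\mathcal P$.

The natural choices of estimate satisfy this condition. All proofs not given in the text are in the appendix.

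**Lemma 1.** *Under Conditions 1 and 2, Condition 4 holds for each of the following: a maximizer $\hat\theta^{\rm ML}_m$ of $f_m(s\mid\theta)$ over $\mathcal P$; the mean of the normalized s-likelihood; a maximizer of the synthetic likelihood $\phi_{A(\theta)/m}\{s-\eta(\theta)\}$ of Wood (2010); and $\hat\theta^{\rm ML}_m+b(\hat\theta^{\rm ML}_m)/m$ for any smooth $b$.*

With $\mathcal W\sim N\{0,A(\theta)\}$, let
$$
\beta(\theta)=E\{R_1(\mathcal W;\theta)-R_1^{\rm ML}(\mathcal W;\theta)\}.
$$
Then $\beta/m$ is the leading bias of $\hat\theta_m$ relative to $\hat\theta_m^{\rm ML}$. For the last estimate in Lemma 1, $\beta=b$. Put
$$
\lambda=\nabla\log J+I\beta, \tag{2}
$$
$$
\omega_n=k^{-1}h^{-1-p/2},\qquad
\rho_n=n^{-1/2}(h^2+m^{-2})+\frac mn(h^{1/2}+m^{-1/2})+(n\varepsilon^2)^2 .
$$

**Theorem 1.** *Assume Conditions 1–4.*

*(i) There is a smooth function $\lambda_1$, depending only on the model, the summary and the estimate, such that*
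$$
\nabla_\theta\log E_{\theta_0}\{r_n(\theta)\}\big|_{\theta=\theta_0}=\lambda+\lambda_1/m+O(h^2+m^{-2}).
$$

*(ii) For any prior $\pi$, with probability $1-O(n^{-1})$,*
$$
\sup_{\mathcal A}|Q_\varepsilon(\mathcal A)-\Pi_\varepsilon(\mathcal A)|
=\phi(0)\,n^{-1/2}\big|I^{-1/2}(\lambda-\nabla\log\pi)\big|+\tilde O(\rho_n+\omega_n+n^{-1/2}m^{-1}),
$$
*where the supremum is over Borel sets.*

The remainder in (ii) is $o(n^{-1/2})$ if $n\varepsilon^2=O(n^{-1/2})$ and $(1-\nu)\{1-\gamma(p+2)/2\}>1/2$. The second inequality holds for every $\nu<1/2$ once $\gamma$ is small enough. In this range, Algorithm 1 agrees to order $o(n^{-1/2})$ with a Bayesian analysis if and only if $\nabla\log\pi=\lambda$ at $\theta_0$. For maximum s-likelihood estimates $\beta=0$, so **the implicit prior is Jeffreys' prior**, in every dimension.

## 3. Frequentist coverage of Algorithm 1 beyond first order

### 3.1 A coverage expansion

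Fix $a\ne0$ and consider inference on $a^T\theta$. Let $H_n=Q_\varepsilon(a^T\theta\le a^T\theta_0)$. Then $\mathrm{pr}(H_n\le\alpha)$ is the coverage of the upper confidence limit given by the $\alpha$-quantile of $a^T\theta$ under $Q_\varepsilon$. We call the output *second-order accurate* if this coverage is $\alpha+o(n^{-1/2})$ for every $\alpha\in(0,1)$. Define
$$
z=\Phi^{-1}(\alpha),\qquad e(\theta)=\frac{I^{-1}a}{(a^TI^{-1}a)^{1/2}},\qquad \kappa=e^TD^TA^{-1}\Omega A^{-1}De .
$$

**Theorem 2.** *Assume Conditions 1–4. If the summary is additive then, uniformly for $\alpha$ in compact subsets of $(0,1)$,*
$$
\mathrm{pr}(H_n\le\alpha)=\alpha+\phi(z)\left[\frac{\operatorname{div}e+e^T(\lambda+\lambda_1/m)}{n^{1/2}}+\frac z2\Big(\kappa n\varepsilon^2-\frac mn\Big)\right]+\tilde O(\rho_n). \tag{3}
$$
*Without additivity, (3) holds with remainder $\tilde O(\rho_n+\omega_n)$. In either case, $H_n^\pi=\Pi_\varepsilon(a^T\theta\le a^T\theta_0)$ satisfies*
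$$
\mathrm{pr}(H_n^\pi\le\alpha)=\alpha+\phi(z)\left[\frac{\operatorname{div}e+e^T\nabla\log\pi}{n^{1/2}}+\frac z2\kappa n\varepsilon^2\right]+\tilde O\{n^{-1}+(n\varepsilon^2)^2\}. \tag{4}
$$

The term $-z\phi(z)m/(2n)$ is the price of building $r_n$ from the data, and it does not depend on the model. The proof splits it into two parts. Concentration of $r_n$ about $\theta_0$ contributes $+z\phi(z)m/(2n)$, which is conservative. Correlation between $r_n$ and $s_{\rm obs}$ contributes twice as much with the opposite sign.

**Corollary 1.** *Assume Conditions 1–4, with $p=1$, an additive summary, $h\asymp k^{-1/5}$ and $n\varepsilon^2=o(m/n)$. For every $\nu\in(0,1)$,*
$$
\mathrm{pr}(H_n\le\alpha)-\alpha=\phi(z)\left\{\frac{I^{1/2}\beta}{n^{1/2}}+\frac{I^{-1/2}\lambda_1}{n^{1/2}m}-\frac{zm}{2n}\right\}+o\Big(\frac1{n^{1/2}m}+\frac mn\Big). \tag{5}
$$
*Hence Algorithm 1 is second-order accurate at $\theta_0$ if and only if $\beta(\theta_0)=0$ and $\nu<1/2$. If $\beta(\theta_0)=0$ and $\nu=1/4$, the coverage error is $O(n^{-3/4})$. If also $\lambda_1(\theta_0)\ne0$, then for any $\alpha\neq1/2$ the larger of the errors at levels $\alpha$ and $1-\alpha$ has exact order $n^{-1/2-\nu}+n^{\nu-1}$, so $\nu=1/4$ is the unique best exponent.*

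Section 4.2 gives a model with $\lambda_1\ne0$.

### 3.2 Comparison with approximate Bayesian computing

For $p=1$ and $a=1$ we have $e=1/J$, so the $n^{-1/2}$ term in (4) is proportional to $\{\log(\pi/J)\}'$. An approximate Bayesian analysis is thus second-order accurate throughout an interval only if $\pi\propto J$ there, and this requires knowledge of $I(\theta)$. Algorithm 1 attains second-order accuracy without that input, and weighting its output to any other prior destroys it.

For $p>1$, Jeffreys' prior need not be a matching prior. However, the vector field in (2) need not be a gradient, which gives Algorithm 1 more freedom than any prior has.

**Corollary 2.** *Assume Conditions 1–3, with an additive summary, $\nu<1/2$ and $n\varepsilon^2=o(n^{-1/2})$. There is a unique smooth $b$ such that Algorithm 1 with estimate $\hat\theta^{\rm ML}_m+b(\hat\theta^{\rm ML}_m)/m$ is second-order accurate for all $p$ coordinates at every interior $\theta_0$.*

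Indeed, the vectors $e_1,\dots,e_p$ belonging to the coordinates are multiples of the columns of $I^{-1}$. The equations $\operatorname{div}e_j+e_j^T\lambda=0$ therefore determine $\lambda$, and (2) gives $b=I^{-1}(\lambda-\nabla\log J)$. Unlike the scalar case, this correction uses $I$ and its derivatives, as do the local priors of Sweeting (2005). Section 4.3 gives a model in which no prior has the property of Corollary 2.

### 3.3 Regression adjustment

By (3), the rate $n^{-3/4}$ calls for a tolerance $\varepsilon=O(n^{-7/8})$. The adjustment of Beaumont, Zhang & Balding (2002) relaxes this. For $\varepsilon>0$, replace each retained $\theta$ by $\theta-B_\varepsilon(s-s_{\rm obs})$, where $B_\varepsilon$ is the least squares slope of $\theta$ on $s$, with intercept, under the joint law of the retained pairs. Define $H_n^*$ from the adjusted draws.

**Theorem 3.** *Under Conditions 1–4, $\mathrm{pr}(H_n^*\le\alpha)$ has the expansion that Theorem 2 gives for $\varepsilon=0$, with the additional remainder $\tilde O\{n\varepsilon^2(n^{-1/2}+\omega_n)\}$.*

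### 3.4 Guidelines for constructing $r_n$

For a scalar parameter and an additive summary, the results suggest the following choices.

- Estimate each batch by the mode of its s-likelihood. This is the mode of a flat-prior posterior, so it can be approximated without likelihood evaluations (Rubio & Johansen, 2013).
- Take $m\asymp n^{1/4}$ and $h\asymp k^{-1/5}$.
- Apply the regression adjustment.

Then $\omega_n\asymp n^{-21/40}$. For any $c>0$, a tolerance $\varepsilon=O(n^{-1/2-c})$ gives second-order accuracy, and $\varepsilon=O(n^{-5/8-c})$ gives coverage error $O(n^{-3/4})$.

*Remark 1.* The gain concerns each tail separately, which is what a confidence distribution or a one-sided $p$-value requires. In the total coverage of an equal-tailed interval, the $n^{-1/2}$ terms of (3) and (4) cancel. The $m/n$ term does not, so by that criterion the minibatch scheme has a small cost, which again favours small batches.

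## 4. Examples

### 4.1 A scalar moment summary

Let $p=d=1$, and let the summary be additive with $\eta(\theta)=\theta$. Write $V(\theta)$ for the variance of $\psi(x)$ and $\kappa_j(\theta)$ for its higher cumulants. With $x=w-t$, the first polynomial in Lemma 2 of the appendix is
$$
\Lambda_1(t,w)=\frac{\kappa_3(x^3-3Vx)}{6V^3}+\frac{tV'}{2V}\Big(\frac{x^2}V-1\Big).
$$
The formulae for $R_1$ in the proof of Lemma 1 give the second column below, and (2) becomes $\lambda=R_1/V-\kappa_3/(2V^2)$. The third column specializes to natural exponential families, where $\kappa_3=VV'$.

| Batch estimate | $R_1$ | Implicit prior when $\kappa_3=VV'$ |
|---|---|---|
| Mode of the s-likelihood | $\kappa_3/(2V)-V'/2$ | $J=V^{-1/2}$ |
| The summary $S_m$ | $0$ | $J$ |
| Mode of the synthetic likelihood | $-V'/2$ | $J^2$ |
| Mean of the s-likelihood | $V'$ | $1/J$ |

In these families, the mean of the s-likelihood yields the reciprocal of Jeffreys' prior. For $\nu<1/2$, its $n^{-1/2}$ coverage error is exactly twice that of a flat prior.

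### 4.2 The hyperbolic secant family

Take the natural exponential family with $V=1+\theta^2$ (Morris, 1982), and let $T_i$ be the batch mean. Then $\beta=0$. By (A3) and the standard Edgeworth polynomials,
$$
\lambda_1=P_3'(0)-P_2(0)P_1'(0)=\frac{\kappa_5}{8V^3}-\frac{2\kappa_3\kappa_4}{3V^4}+\frac{5\kappa_3^3}{8V^5}.
$$
The recursion $\kappa_{j+1}=V\kappa_j'$ gives $\kappa_3=2\theta V$, $\kappa_4=(2+6\theta^2)V$ and $\kappa_5=(16\theta+24\theta^3)V$. Hence $\lambda_1=-2\theta/(3V^2)$. The rate $n^{-3/4}$ in Corollary 1 is therefore sharp at every $\theta_0\ne0$.

### 4.3 A model with no simultaneous matching prior

Let $x_i\sim N_2[\theta,\operatorname{diag}\{\exp(2\theta_1\theta_2),1\}]$ and $S_n=\bar x$. Then $e_1=(\exp(\theta_1\theta_2),0)^T$ and $e_2=(0,1)^T$. By (4) at $\alpha=1/2$, with $n\varepsilon^2=o(n^{-1/2})$, second-order accuracy of $\Pi_\varepsilon$ for both coordinates requires $\nabla\log\pi=(-\theta_2,0)^T$. This field is not a gradient on any open set, so every prior fails on a dense set of parameter values.

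Here $J=\exp(-\theta_1\theta_2)$, and Corollary 2 gives $b=(0,\theta_1)^T$. Adding $\hat\theta_1/m$ to the second coordinate of each maximum s-likelihood estimate makes Algorithm 1 second-order accurate for both coordinates at every interior point.

## 5. Discussion

The minibatch density does more than place simulations near the true value. It carries a definite prior, selected by the batch estimate through (2), and maximum s-likelihood selects Jeffreys' prior. The batch size balances two errors. Small batches reproduce this prior with error of order $1/m$, while large batches count a fraction $m/n$ of the information twice.

The results concern the distribution targeted by the sampler. They exclude Monte Carlo error, both in the retained draws and in computing the batch estimates. Smaller batches also lower the acceptance rate, so $\nu=1/4$ optimizes coverage, not accuracy for a fixed computing budget. We have not treated overlapping batches, dependent observations or data-driven bandwidths.

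## Appendix

### Additional notation and a local expansion

Write $\ell_n=(\log n)^{1/2}$. A quantity is *negligible* if it is $O(n^{-M})$, where $M$ can be made arbitrarily large by increasing truncation radii and orders of expansion. By Condition 2, $\mathrm{pr}(|W_n|>C\ell_n)$ is negligible. All estimates are uniform for the true value in compact subsets of the interior of $\mathcal P$.

Let $g=g_\theta$ be the $N(0,I^{-1})$ density. The matrix $BD$ is the identity, and $B\mathcal W\sim g$ is independent of $\mathcal W-DB\mathcal W$. Also,
$$
D^TA^{-1}=IB,\qquad \phi_A(w-Dt)=c_0(w)\,g(t-Bw),
$$
where $\log c_0$ is quadratic. Define the local s-likelihood
$$
\mathcal L_n(t,w)=n^{-d/2}f_n\{\eta(\theta)+n^{-1/2}w\mid\theta+n^{-1/2}t\}.
$$

**Lemma 2.** *There are polynomials $\Lambda_j$, with coefficients smooth in $\theta$ and $\Lambda_j(-t,-w)=(-1)^j\Lambda_j(t,w)$, such that for all $C$ and $M$, uniformly in $|t|,|w|\le C\ell_n$,*
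$$
\log\mathcal L_n(t,w)=\log\phi_A(w-Dt)+\sum_{j=1}^Mn^{-j/2}\Lambda_j(t,w)+\tilde O(n^{-(M+1)/2}). \tag{A1}
$$
*Given $C$ and $M$, there is $C'$ such that $\mathcal L_n(t,w)=O(n^{-M})$ for $|w|\le C\ell_n$ and $|t|>C'\ell_n$.*

*Proof.* Put $\delta=n^{-1/2}$ and $x=w-\{\eta(\theta+\delta t)-\eta(\theta)\}/\delta$, so that $\mathcal L_n=F_n(x;\theta+\delta t)$. On the first range, the Gaussian factor in Condition 2 exceeds a fixed negative power of $n$. Taking enough terms therefore makes the relative error negligible. Taylor expansion in $\delta$ of the logarithm of the approximant gives (A1). The approximant is unchanged by $(\delta,t,w)\mapsto(-\delta,-t,-w)$, which gives the parities.

Condition 1 and compactness give $|x|\ge c|t|-|w|$ for some $c>0$. The last claim then follows from Condition 2. ∎

From here on, $\delta=m^{-1/2}$.

### Proof of Lemma 1

By Lemma 2, any maximizer of $\mathcal L_m(\cdot,w)$ lies in $|t|\le C'\ell_m$. On this ball, the truncated expansion (A1) has Hessian $-I+o(1)$. Its maximizer $t_M$ is the fixed point of
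$$
t\mapsto Bw+I^{-1}\sum_{j=1}^M\delta^j\nabla_t\Lambda_j(t,w),
$$
a contraction with constant $\tilde O(\delta)$. Iteration expands $t_M$ in powers of $\delta$ with polynomial coefficients. The fixed point changes sign under $(\delta,w)\mapsto(-\delta,-w)$, which gives the parities. By strong concavity, any exact maximizer is within $\tilde O(\delta^{(M+1)/2})$ of $t_M$. Since $M$ is arbitrary, Condition 4 holds, with
$$
R_1^{\rm ML}(w)=I^{-1}(\nabla_t\Lambda_1)(Bw,w). \tag{A2}
$$

The synthetic likelihood satisfies Condition 2 with $P_j=0$ for $j\ge1$, so the same argument applies to it. For the mean, exponentiate (A1) and integrate term by term, the tails being negligible. This gives an expansion with the same symmetry, and $R_1(w)=\operatorname{cov}\{t,\Lambda_1(t,w)\}$ for $t\sim N(Bw,I^{-1})$. The last case follows by Taylor expansion of $b$. ∎

### The distribution of a batch estimate

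Let $U=m^{1/2}\{\hat\theta_m(S_m)-\theta\}$. The next lemma uses the change-of-variables argument of Bhattacharya & Ghosh (1978).

**Lemma 3.** *For each polynomial $q$ there are polynomials $G_j^q$, with coefficients smooth in $\theta$, such that for every $M$ and every bounded Lipschitz function $\xi$,*
$$
E_\theta\{\xi(U)q(W_m)\}=\int\xi(u)g(u)\sum_{j=0}^M\delta^jG_j^q(u)\,du+\tilde O\big[\delta^{M+1}\{\|\xi\|_\infty+\operatorname{Lip}(\xi)\}\big].
$$
*Here $G_0^q(u)=E\{q(\mathcal W)\mid B\mathcal W=u\}$. The polynomials $G_j=G_j^1$ satisfy $G_j(-u)=(-1)^jG_j(u)$.*

*Proof.* Restrict to $|w|\le C\ell_m$ and put $\Gamma(w)=w+D\sum_{j=1}^M\delta^jR_j(w)$. Then $U=B\Gamma(W_m)+\tilde O(\delta^{M+1})$. The map $\Gamma$ differs from the identity by $\tilde O(\delta)$ in $C^1$ norm, so it is a diffeomorphism of the ball onto its image.

Insert Condition 2, change variables to $w'=\Gamma(w)$, and expand the inverse map and its Jacobian in $\delta$. The measure $q(w)F_m(w)\,dw$ becomes $\phi_A(w')\sum_{j=0}^M\delta^j\bar P_j(w')\,dw'$, up to $\tilde O(\delta^{M+1})$ in total variation, where the $\bar P_j$ are polynomials and $\bar P_0=q$. For $q=1$, invariance under $(\delta,w')\mapsto(-\delta,-w')$ shows that $\bar P_j$ has the parity of $j$. Take $G_j^q(u)=E\{\bar P_j(\mathcal W)\mid B\mathcal W=u\}$. ∎

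The following lemma identifies the implicit prior.

**Lemma 4.** $\nabla G_1(0)=\nabla\log J+I\beta=\lambda$.

*Proof.* Fix $b\in\mathbb R^p$ and put $\theta'=\theta+\delta b$. Evaluate the statistic $m(\hat\theta_m-\hat\theta_m^{\rm ML})$ at $s=\eta(\theta)+\delta w$, using Condition 4 first at $\theta$ and then at $\theta'$. Comparing the limits shows that $R_1-R_1^{\rm ML}$ is unchanged by $w\mapsto w-Db$. It is thus a function of $w-DBw$, and by independence
$$
E\{R_1(\mathcal W)-R_1^{\rm ML}(\mathcal W)\mid B\mathcal W=0\}=\beta .
$$

Now let $\xi$ be smooth with compact support. We compute $E_{\theta'}\xi(U)$ in two ways, with $U$ still centred at $\theta$. First, Lemma 3 at $\theta'$ gives
$$
\int\xi(u)g(u-b)\big[1+\delta\{G_1(u-b)+b^T\nabla_\theta\log g_\theta(u-b)\}\big]du+o(\delta).
$$

Second, change measure from $\theta'$ to $\theta$ on the event $|W_m|\le C\ell_m$, whose complement is negligible under both. By (A1) and $BW_m=U-\delta R_1(W_m)+\tilde O(\delta^2)$, the likelihood ratio is
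$$
\exp(b^TIU-b^TIb/2)\{1+\delta\Upsilon(b,W_m)+\tilde O(\delta^2)\},
$$
where $\Upsilon(b,w)=\Lambda_1(b,w)-\Lambda_1(0,w)-b^TIR_1(w)$. Lemma 3 at $\theta$ then gives
$$
\int\xi(u)g(u-b)\Big(1+\delta\big[G_1(u)+E\{\Upsilon(b,\mathcal W)\mid B\mathcal W=u\}\big]\Big)du+o(\delta).
$$

Since $\xi$ and $b$ are arbitrary, the two coefficients of $\delta$ agree as polynomials in $(u,b)$. Set $u=0$ and differentiate at $b=0$. Using $g_\theta(0)\propto J(\theta)$ and then (A2), we obtain
$$
-\nabla G_1(0)+\nabla\log J=E\{\nabla_t\Lambda_1(0,\mathcal W)-IR_1(\mathcal W)\mid B\mathcal W=0\}=-I\beta .\qquad∎
$$

### Proof of Theorem 1

Let $U_i=m^{1/2}(T_i-\theta_0)$, $\hat p(u)=k^{-1}\sum_iL_h(u-U_i)$ and $\bar p=E\hat p$. In the local coordinate $t=n^{1/2}(\theta-\theta_0)$, we have $r_n(\theta)\propto\hat p(k^{-1/2}t)$. Define
$$
\lambda_1=\nabla G_3(0)-G_2(0)\nabla G_1(0), \tag{A3}
$$
and write $\bar\lambda=\lambda+\lambda_1/m$.

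The quantities $h^{-1}$ and $m$ grow like positive powers of $n$. Hence, by Lemma 3, $\bar p$ and its first two derivatives differ negligibly from those of $L_h*(g\sum_{j\le M}\delta^jG_j)$. The symmetry of $L$, the parities of the $G_j$ and Lemma 4 give
$$
\begin{aligned}
\bar p(0)&=g(0)\{1+\delta^2G_2(0)+O(h^2+\delta^4)\},\\
\nabla\bar p(0)/\bar p(0)&=\delta\{\bar\lambda+O(h^2+\delta^4)\},\\
\nabla^2\bar p(0)/\bar p(0)&=-I+O(h^2+\delta^2).
\end{aligned} \tag{A4}
$$
The second line proves part (i).

For part (ii), put $W=W_n$, $\epsilon=n^{1/2}\varepsilon$ and $\sigma_n=n^{-1/2}+\epsilon^2+\omega_n$. Condition 3 bounds $kh^{2p+3}$ away from zero, so
$$
(kh^p)^{-1/2}=O(h^2),\qquad (kh^{p+2})^{-1/2}=O(h),\qquad \omega_n(kh^p)^{-1/2}=O(k^{-1}h^{1/2}). \tag{A5}
$$
In particular, $\sigma_n^2=O(\rho_n)$. Let $\zeta_i(t)$ be $\{L_h(k^{-1/2}t-U_i)-L_h(-U_i)\}/\bar p(0)$ minus its expectation, and let $\Xi=k^{-1}\sum_i\zeta_i$. Finally, put
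$$
\Lambda_K(t,w)=\tfrac12(w-Dt)^TA^{-1}\Omega A^{-1}(w-Dt)-\tfrac12\operatorname{tr}(A^{-1}\Omega).
$$

**Lemma 5.** *For suitable $C$ and $C'$, the following hold with probability $1-O(n^{-1})$. We have $|W|\le C\ell_n$, and $Q_\varepsilon$ gives negligible mass to $|t|>C'\ell_n$. On $|t|\le C'\ell_n$, its density is proportional to $g(t-BW)\{1+\Delta(t,W)+\tilde O(\rho_n)\}$, where*
$$
\Delta(t,w)=n^{-1/2}\{\Lambda_1(t,w)+\bar\lambda^Tt\}+\epsilon^2\Lambda_K(t,w)-\frac{t^TIt}{2k}+\Xi(t).
$$
*On this range, $\Xi$ and its first two derivatives are $\tilde O(\omega_n)$. The same expansion holds for $\Pi_\varepsilon$, with $\bar\lambda$ replaced by $\nabla\log\pi$, the last two terms of $\Delta$ deleted, and $\rho_n$ replaced by $n^{-1}+\epsilon^4$.*

*Proof.* For $j\le2$, the entries of $\nabla^jL_h(u-U_i)$ are $O(h^{-p-j})$, and by Lemma 3 their second moments are $O(h^{-p-2j})$. They are Lipschitz in $u$, with constants polynomial in $n$. Bernstein's inequality on a grid of polynomial size gives
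$$
\sup_{|u|\le1/2}|\nabla^j(\hat p-\bar p)(u)|\le C(kh^{p+2j})^{-1/2}\log n\qquad(j=0,1,2), \tag{A6}
$$
except with probability $O(n^{-M})$ for every $M$. This proves the bounds on $\Xi$.

Next, by (A4)–(A6) and Taylor expansion,
$$
\begin{aligned}
\frac{\hat p(k^{-1/2}t)}{\hat p(0)}&=1+\frac{\bar p(0)}{\hat p(0)}\left\{\frac{\bar p(k^{-1/2}t)}{\bar p(0)}-1+\Xi(t)\right\}\\
&=1+n^{-1/2}\bar\lambda^Tt-\frac{t^TIt}{2k}+\Xi(t)+\tilde O(\rho_n).
\end{aligned}
$$
By (A1) and the symmetry of $K$,
$$
\int\mathcal L_n(t,w+\epsilon v)K(v)\,dv=c_0(w)g(t-Bw)\{1+n^{-1/2}\Lambda_1+\epsilon^2\Lambda_K+\tilde O(n^{-1}+\epsilon^4)\}.
$$
Multiplying the two displays gives the expansion, since the cross terms are $\tilde O(\sigma_n^2)$.

For the tails, $\hat p=O(h^{-p})$, the range of $t$ has volume $O(n^{p/2})$, and $c_0(W)\hat p(0)$ exceeds a fixed negative power of $n$. The last part of Lemma 2 therefore makes the tail mass negligible. For $\Pi_\varepsilon$, expand $\pi$ in place of $\hat p$. ∎

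By Lemma 5, the normalized densities of $t$ under $Q_\varepsilon$ and $\Pi_\varepsilon$ differ on $|t|\le C'\ell_n$ by
$$
g(t-BW)\{n^{-1/2}(\lambda-\nabla\log\pi)^T(t-BW)+\tilde O(\rho_n+\omega_n+n^{-1/2}m^{-1})\}.
$$
Half the integral of the absolute value gives part (ii). ∎

### Proof of Theorem 2

*Step 1: reduction to a threshold.* Write $w=y-xDe$, where $x=-e^TIBw$ and $e^TIBy=0$. Let $(Z,Y)$ be these coordinates of $W$. Under $N(0,A)$ they are independent and centred, and the first is standard normal.

If $t\sim N(Bw,I^{-1})$, then $\mathrm{pr}(a^Tt\le0)=\Phi(x)$. Write $\operatorname{cov}_w$ for covariance under this law, and set each $\zeta_i(t)=0$ for $|t|>C'\ell_n$. On the event of Lemma 5,
$$
H_n=\Phi(Z)+\operatorname{cov}_W\{1(a^Tt\le0),\Delta(t,W)\}+\tilde O(\rho_n).
$$
With $\Xi$ held fixed, the covariance and its gradient in $w$ are $\tilde O(\sigma_n)$. Hence the sign of $H_n-\alpha$ is that of $Z-z$, unless $Z-z=\tilde O(\sigma_n)$. In that case we may linearize $\Phi$ and replace $Z$ by $z$ in the covariance, at a cost of $\tilde O(\sigma_n^2)$.

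Accordingly, with $w_y=y-zDe$, define the linear functional
$$
\mathcal D_y\Delta=-\operatorname{cov}_{w_y}\{1(a^Tt\le0),\Delta(t,w_y)\}/\phi(z).
$$
For $|y|\le C_1\ell_n$, with $C_1$ large, put $z_0(y)=z+\mathcal D_y(\Delta-\Xi)$ and $N(y)=\mathcal D_y\Xi$. Elsewhere put $z_0=z$ and $N=0$. The function $z_0$ is nonrandom. We have shown that, for some nonrandom $\varrho=\tilde O(\rho_n)$ with $\varrho\ge n^{-1}$, outside an event of probability $O(n^{-1})$,
$$
\{Z\le z_0(Y)+N(Y)-\varrho\}\subset\{H_n\le\alpha\}\subset\{Z\le z_0(Y)+N(Y)+\varrho\}.
$$
Let $\Psi$ be a smooth distribution function whose density is supported in $[-n^{-1},n^{-1}]$, and let $z_\pm=z_0\pm2\varrho$. Up to $O(n^{-1})$, $\mathrm{pr}(H_n\le\alpha)$ lies between the two numbers
$$
E\,\Psi\{z_\pm(Y)+N(Y)-Z\}. \tag{A7}
$$

*Step 2: the nonrandom part.* Under $N(Bw_y,I^{-1})$, write $t=(X-z)e+t^\perp$ with $e^TIt^\perp=0$. Then $X$ is standard normal and independent of $t^\perp$, and $Et^\perp=By$. Moreover,
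$$
\{a^Tt\le0\}=\{X\le z\},\qquad t^TIt=(X-z)^2+(t^\perp)^TIt^\perp,\qquad w_y-Dt=y-Dt^\perp-XDe.
$$
The covariances of $1(X\le z)$ with $X$ and $X^2$ are $-\phi(z)$ and $-z\phi(z)$. Therefore
$$
\mathcal D_y(b^Tt)=e^Tb,\qquad \mathcal D_y(t^TIt)=-z,\qquad \mathcal D_y\Lambda_K=z\kappa/2+(\text{a linear form in }y). \tag{A8}
$$
By Condition 2, $F_n=\phi_A(1+n^{-1/2}P_1)+O(n^{-1})$ in $L^1$. Integrating first over $x$ gives
$$
E\Psi\{z_\pm(Y)-Z\}=\alpha+\phi(z)\Big\{\frac{\tau+e^T\bar\lambda}{n^{1/2}}+\frac z2\Big(\kappa\epsilon^2+\frac1k\Big)\Big\}+\tilde O(\rho_n). \tag{A9}
$$
Here
$$
\tau(\theta,z)=E\{P_1(W)1(Z\le z)\}/\phi(z)+E(\mathcal D_Y\Lambda_1),
$$
with both expectations computed under $W\sim N(0,A)$. It is continuous in $\theta$ and does not involve the prior.

Since $N=\tilde O(\omega_n)$ on the event (A6), it can be absorbed into $\varrho$ at a cost of $\tilde O(\omega_n)$. As $k^{-1}=O(\omega_n)$, this proves the non-additive statement, with $\tau$ in place of $\operatorname{div}e$. The same steps applied to $\Pi_\varepsilon$ prove (4), again with $\tau$ in place of $\operatorname{div}e$.

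*Step 3: identification of $\tau$.* We use a form of the Bayesian argument of Bickel & Ghosh (1990) and Dawid (1991). Take $\pi=1$ and $\varepsilon=0$. If the true value is drawn uniformly from $\mathcal P$, then $H_n^\pi$ is exactly uniform given $S_n$. So for any smooth compactly supported $\chi$,
$$
\int_{\mathcal P}E_\theta[\chi(S_n)\{1(H_n^\pi\le\alpha)-\alpha\}]\,d\theta=0 .
$$
Since $\eta$ is an embedding, $\chi_0=\chi\circ\eta$ can be any smooth function supported in a small interior ball. We can also arrange that $\nabla\chi\{\eta(\theta)\}$ vanishes outside that ball.

Expand $\chi(S_n)=\chi_0(\theta)+n^{-1/2}\nabla\chi^TW+O(|W|^2/n)$. By Step 1,
$$
E_\theta[W\{1(H_n^\pi\le\alpha)-\alpha\}]\to\phi(z)De .
$$
Multiplying the integral by $n^{1/2}$ and using Step 2, we obtain $\int(\chi_0\tau+e^T\nabla\chi_0)\,d\theta=0$. Hence $\tau=\operatorname{div}e$.

*Step 4: linearization in $N$.* Now let the summary be additive. Then $W=k^{-1/2}\sum_iW^{(i)}$, where the standardized batch summaries $W^{(i)}$ are independent with mean zero and density $F_m$. We use a splitting device, as in Bally & Caramellino (2016).

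Choose a smooth density $f_0$ with finite Fisher information and compact support in $\{|Bw|\ge2\}$. For large $m$, $F_m\ge cf_0$ with a fixed $c>0$. We may thus generate $W^{(i)}$ by tossing a coin, drawing from $f_0$ with probability $c$ and from the residual density otherwise. Let $\mathcal G$ be generated by the coins and the residual draws.

A draw from $f_0$ has $|U_i|\ge1$ by Condition 4, so it contributes nothing to $\hat p$ on $|u|\le1/2$. Hence the function $N$ is $\mathcal G$-measurable.

Consider the $\mathcal G$-measurable event on which (A6) holds and at least $ck/2$ draws come from $f_0$. Its complement has probability $O(n^{-M})$ for all $M$. Since $N$ and $\Psi'$ are polynomially bounded, the complement contributes negligibly below.

On this event, divide the draws from $f_0$ into two groups of nearly equal size. The score of a sum of independent copies is the conditional expectation of their average score. So each group sum, scaled by $k^{-1/2}$, has bounded Fisher information, and the derivative of its density is bounded in $L^1$. By convolution, the conditional density $f_{\mathcal G}(x,y)$ of $(Z,Y)$ satisfies
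$$
\int\sup_x|\partial_xf_{\mathcal G}(x,y)|\,dy\le\|\partial_x^2f_{\mathcal G}\|_1=O(1).
$$
For each $y$, the second derivative of $s\mapsto\int\Psi(s-x)f_{\mathcal G}(x,y)\,dx$ is bounded by $\sup_x|\partial_xf_{\mathcal G}(x,y)|$. Taylor's theorem therefore shows that (A7) equals
$$
E\Psi\{z_\pm(Y)-Z\}+E[N(Y)\Psi'\{z_\pm(Y)-Z\}]+\tilde O(\omega_n^2). \tag{A10}
$$

*Step 5: the double use of the data.* By exchangeability, $N(Y)$ in (A10) may be replaced by $\mathcal D_Y\zeta_1$. Let $f^-$ be the density of $k^{-1/2}\sum_{i\ge2}W^{(i)}$. The middle term of (A10) is then
$$
\int\Psi'\{z_\pm(y)-x\}\,\mathcal D_y\big[t\mapsto E\{\zeta_1(t)f^-(w-k^{-1/2}W^{(1)})\}\big]\,dw, \tag{A11}
$$
taken over $|y|\le C_1\ell_n$.

Apply Condition 2 at sample size $n-m$. It shows that $f^-$ differs negligibly, in supremum norm, from a function with bounded second derivatives and gradient $\nabla\phi_A+O(k^{-1}+n^{-1/2})$. Also $E\zeta_1(t)=0$ and $E\zeta_1(t)^2=\tilde O(k^{-1}h^{-p-2})$, which is $\tilde O(h^2)$ by (A5).

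Next apply Lemma 3 with $q$ equal to each coordinate of $w$. Since $E(\mathcal W\mid B\mathcal W=u)=Du$, it gives, for $|t|\le C'\ell_n$,
$$
E\{\zeta_1(t)W^{(1)}\}=k^{-1/2}\{Dt+\tilde O(h^2+m^{-1/2}+k^{-1/2})\}.
$$
Expand the approximant of $f^-$ about $w$. The constant term has zero expectation, and the quadratic remainder is $\tilde O(k^{-1}h)$ by the Cauchy–Schwarz inequality. Using $\nabla\phi_A(w)=-A^{-1}w\phi_A(w)$, we get
$$
E\{\zeta_1(t)f^-(w-k^{-1/2}W^{(1)})\}=k^{-1}\phi_A(w)\,t^TIBw+\tilde O(\rho_n).
$$

By (A8), $\mathcal D_y$ maps the leading term to $-k^{-1}x\phi_A(w)$; the truncation in $t$ is negligible when $C'$ is large. On the support of the integrand of (A11), $x=z+\tilde O(\sigma_n)$. Hence (A11) equals $-z\phi(z)/k+\tilde O(\rho_n)$. Adding this to (A9), and recalling that $1/k=m/n$, proves (3). ∎

### Proof of Corollary 1

Take $a=1$. Then $e=I^{-1/2}=1/J$, so $\operatorname{div}e+e\lambda=I^{1/2}\beta$.

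The term $n^{-1/2}h^2\asymp n^{-1/2-2(1-\nu)/5}$ is smaller by a power of $n$ than $n^{-1/2-\nu}$ when $\nu<2/7$, and than $n^{\nu-1}$ when $\nu>1/6$. These two ranges cover $(0,1)$. Each other term of $\rho_n$ is also smaller by a power of $n$ than $n^{-1/2-\nu}+n^{\nu-1}$. This proves (5).

The first two terms of (5) are even in $z$ and the third is odd. The remaining claims follow by adding and subtracting the errors at levels $\alpha$ and $1-\alpha$. ∎

### Proof of Theorem 3

Let $\Delta^0,\sigma^0,\rho^0,H_n^0$ denote $\Delta,\sigma_n,\rho_n,H_n$ at $\varepsilon=0$. Work on the event of Lemma 5. Put $v=(s-s_{\rm obs})/\varepsilon$ and $t'=t-\epsilon Bv$. By the proof of that lemma, apart from negligible tails, the retained pair $(t',v)$ has density proportional to
$$
K_W(v)\,g(t'-BW)\{1+\Delta^0(t'+\epsilon Bv,W+\epsilon v)+\tilde O(\rho^0)\},
$$
where $K_W(v)\propto K(v)c_0(W+\epsilon v)$ is a probability density. Since $K_W=K\{1+\tilde O(\epsilon)\}$, its mean is $\tilde O(\epsilon)$ and its covariance tends to $\Omega$.

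The first two derivatives of $\Delta^0$ are $\tilde O(\sigma^0)$. Thus $t'$ and $v$ are independent up to a relative error $\tilde O(\epsilon\sigma^0+\rho^0)$, and the least squares slope $C_n$ of $t'$ on $v$ has this order.

The adjusted draw is $t^*=t'-C_nv$. Up to a relative error $\tilde O(\rho^0)$, its density is proportional to
$$
\int K_W(v)\,g(t^*+C_nv-BW)\{1+\Delta^0(t^*+C_nv+\epsilon Bv,W+\epsilon v)\}\,dv .
$$
Expand the factor multiplying $K_W$ about $v=0$. Relative to $g(t^*-BW)$, its first derivative is $\tilde O(\epsilon\sigma^0+\rho^0)$ and its second is $\tilde O(\epsilon^2\sigma^0+\rho^0)$. Because $K_W$ has mean $\tilde O(\epsilon)$, the integral equals
$$
g(t^*-BW)\{1+\Delta^0(t^*,W)+\tilde O(\epsilon^2\sigma^0+\rho^0)\}.
$$
Hence $H_n^*=H_n^0+\tilde O(\epsilon^2\sigma^0+\rho^0)$ with probability $1-O(n^{-1})$. Since Theorem 2 is uniform in $\alpha$, the result follows. ∎
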